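# Reasoning by Recall: Earlier Continuous Thoughts as Shortcuts for Graph Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2025) showed that a two-layer transformer of embedding dimension $O(n)$ decides reachability in an $n$-vertex directed graph with $D$ continuous thoughts, where the diameter $D$ may be linear in $n$. We show that $n^{1/3+o(1)}$ thoughts suffice at every diameter, with the same depth and the same order of dimension and parameter count. This is one end of a trade-off. For every $\delta\in(0,1/3]$, after $n^{1-2\delta+o(1)}$ thoughts that depend only on the graph, any reachability question takes $n^{\delta+o(1)}$ further thoughts. The model writes shortcut edges into its thoughts and later follows all of them in parallel with many narrow attention heads. It uses logarithmic precision and randomly drawn weights, succeeds on each graph with high probability, and never names the wrong vertex.

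## 1 Introduction

A chain of continuous thought (Hao et al., 2024) feeds a transformer's last hidden state back as its next input. Zhu et al. (2025) explained its strength on directed reachability: one thought can hold a set of vertices in superposition, and one attention head can expand that set by a hop. Their transformer therefore runs breadth-first search (BFS) in $D$ thoughts. On graphs with long shortest paths, this is $\Theta(n)$ thoughts.

That construction leaves a resource unused. Each step reads only the latest thought and the prompt, although $C$ thoughts of dimension $\Theta(n)$ leave $\Theta(Cn)$ bits in the context. We ask how much shorter the reasoning becomes when the model can search through this record.

We prove that the worst case falls from $\Theta(n)$ to $n^{1/3+o(1)}$ thoughts (Theorem 1). The model keeps two layers, dimension $O(n)$, MLPs of width $O(n)$, and the same prompt. Moreover, its first thoughts do not depend on the question, and spending more of them makes every question cheaper. For example, after $n^{1/2+o(1)}$ such thoughts, each question takes $n^{1/4+o(1)}$.

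Two attention mechanisms are responsible. First, when the key of an edge contains both endpoints, its score can be a difference of vertex labels. If labels never decrease along edges, softmax selects the edges whose endpoints have equal labels, so one superposition carries separate searches in many classes of vertices. We use these searches to cut the graph into classes of size $w$. Second, $O(w)$ thoughts can store all two-hop connections inside these classes, and $n/w$ narrow heads can follow them in one step. Repeating this $n^{o(1)}$ times reduces the diameter to about $\sqrt{n/w}$.

### 1.1 Related works

**Reasoning in latent space.** Gozeten et al. (2025) and Suleymanzade et al. (2026) also construct parallel search with continuous tokens, and Zhu et al. (2026) study how it is learned. These searches advance one level per thought. Hai and Kha (2026) study the limits of single-vector search and leave multi-vector memory open. To our knowledge, $D$ is the best published bound for reachability with two layers, linear dimension and logarithmic precision. Computing on a context before the question arrives was studied empirically by Lin et al. (2025).

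**Expressivity of transformers.** Logarithmic depth solves reachability when many positions are updated in every layer (Sanford et al., 2024; Merrill and Sabharwal, 2025). A continuous thought updates only one position. Simulating programs in transformers is a familiar technique (Giannou et al., 2023; Li et al., 2026).

**Shortcuts for directed graphs.** Random pivots, bridges, random search radii and the tournament argument in our proof come from Fineman (2018) and Jambulapati, Liu and Sidford (2019). Ashvinkumar et al. (2026) add transitive closures of small balls, obtaining $\tilde O(nw)$ shortcuts and diameter $n^{1/2+o(1)}/\sqrt w$. We use that idea and obtain the same relation, up to $n^{o(1)}$ factors. Our contribution is a way to build and use such shortcuts with $O(n)$ bits per step, when the graph is visible only through fixed attention keys.

Hoppenworth et al. (2026) solve reachability with $\tilde O(n)$ memory in $n^{1/3+o(1)}$ streaming passes. A pass may run an arbitrary computation on each edge with access to the whole memory, and we know no way to simulate this by a few forward passes of linear dimension. We do not use their algorithm. For $\delta<1/3$, our cost per question is polynomially below their pass bound.

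## 2 Preliminaries

**Basic notations.** Let $[n]=\{1,\dots,n\}$. We write $\mathbf e_i$ for a one-hot vector and $\mathbf 1$ for an all-ones vector. The out- and in-neighbors of a vertex set $S$ are $N^+(S)$ and $N^-(S)$. The diameter of a graph is its largest finite distance. By adding isolated vertices, we assume that $n=2^\lambda$. Throughout, $n$ is sufficiently large.

**Transformer architectures.** We use the architecture of Zhu et al. (2025, Algorithms 1 and 2). After positional encodings are added, each layer computes
$$\mathbf h\ \leftarrow\ \mathsf{LayerNorm}\Big(\mathsf{MLP}\Big(\mathbf h+\sum_{\text{heads}}\mathsf{Attn}(\mathbf h)\Big)\Big),\qquad \mathsf{LayerNorm}(\mathbf x)=\mathbf x/\|\mathbf x\|_2 .$$
Heads use causal softmax attention with linear query, key, value and output maps. Our MLPs have a constant number of hidden layers and the threshold activation $\mathbb 1\{x\ge 1/2\}$.

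**Positional encodings.** Position $i$ is encoded by $\mathbf p_i=(\cos i\omega_j,\sin i\omega_j)_{j\in[d_{\mathsf{PE}}/2]}$, where $\omega_j=M^{-2j/d_{\mathsf{PE}}}$. The integers $M$ and $d_{\mathsf{PE}}$ are constants.

## 3 Problem Formulations

**Graph reachability.** The input is a directed graph $G=([n],E)$ with $m$ distinct edges $(\mathsf s_i,\mathsf t_i)$, and a *question* $(r,c_1,c_2)$. Exactly one of the candidates $c_1,c_2$ is reachable from the root $r$. The task is to output this candidate, $c^*$.

**Input structures.** Each vertex is a token, and the prompt is
$$\langle s\rangle\ \ \mathsf s_1\ \mathsf t_1\ \langle e\rangle\ \cdots\ \mathsf s_m\ \mathsf t_m\ \langle e\rangle\ \ \langle Q\rangle\ c_1\ c_2\ \langle R\rangle\ r .$$

**Chain of continuous thought.** The output vector at the last position is appended as the next input, $C$ times. Then the token $\langle A\rangle$ is appended and the answer is decoded greedily. We always have $C\le n$, so $T=3n^2+n+7$ bounds the sequence length.

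## 4 Theoretical Results

Section 4.1 shows that a transformer can execute one instruction of a simple program per thought. Section 4.2 gives a program that reduces the diameter. Section 4.3 combines the two, and Section 4.4 discusses the result.

### 4.1 Union heads

Our building block is a head that computes a bitwise OR. Let $\mu=\ln(4T^2)$.

**Lemma 1 (Union head).** *Suppose all values of a head are $0/1$ vectors, every score is $0$ or at most $-\mu$, and some score is $0$. Thresholding the output at $1/(2T)$ gives the OR of the values with score $0$, with margin $1/(4T)$.*

*Proof.* The softmax denominator lies in $[1,T]$. A coordinate in the OR receives at least $1/T$. Any other receives at most $Te^{-\mu}=1/(4T)$. ∎

Fix a power of two $w\le n$. A *register* has $2n$ bits, divided into $n/w$ *blocks* of $2w$ bits. Bit $i$ of block $b$ is *slot* $(b,i)$, with both indices starting at $0$. Also divide $[n]$ into $O(\lambda)$ fixed *groups*, small enough that a register holds a $(\lambda+1)$-bit number for each vertex of a group.

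**Definition 1 (Register program).** A program computes registers $Z_1=0,Z_2,\dots,Z_C$. Each $Z_\tau$ with $\tau\ge2$ comes from two specified earlier registers $A,B$ by one specified instruction.

- **Const** returns a specified vector. **Root** returns $\mathbf e_r$.
- **Nand** returns the bitwise NAND of $A$ and $B$.
- **Shuffle** and **Exchange** permute the bits of $A$. The first rotates their binary addresses by one place, and the second flips the last address bit.
- **Match** specifies groups $U,U'$. It reads numbers $\alpha(u)$, $u\in U$, from $A$, and $\beta(v)$, $v\in U'$, from $B$. It requires $\alpha(u)\le\beta(v)$ on all edges $(u,v)\in E\cap(U\times U')$. It returns the set of sources and the set of targets of those edges on which equality holds.
- **Recall** specifies $j\ge1$ with $2w(j+1)\le\tau$. Block $b$ of the result is the OR of block $b$ of $Z_{2wj+i}$, over all $i$ for which slot $(b,i)$ of $A$ is $1$.

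Thus Recall multiplies $A$ by a block-diagonal Boolean matrix stored in $2w$ earlier registers.

**Lemma 2 (One instruction per thought).** *For every program with $C\le\min(n,w^2)$, there is a two-layer transformer with the following behavior whenever the requirements of Match hold. Thought $\tau$ is a fixed encoding of $(Z_\tau,\tau)$. The answer is a candidate marked in the first $n$ bits of $Z_C$ if there is one, and $\langle A\rangle$ otherwise.*

*The transformer has $n/w+6$ heads. Its embedding dimension, total head dimension and MLP width are $O(n)$, and $O(\log n)$ bits of precision suffice.*

*Proof sketch.* The first layer fetches $A$ and $B$ and copies the endpoints of each edge to its $\langle e\rangle$ token. In the second layer, one union head gives edge $(u,v)$ the score $\mu(\alpha(u)-\beta(v))$. One union head per block performs Recall. The complete proof is in Appendix B.1.

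### 4.2 Earlier thoughts hold shortcuts

A *shortcut* is a pair $(u,v)$ such that $u$ reaches $v$ in $G$. Let $F$ be $G$ together with the shortcuts found so far.

**Definition 2 (Monotone labeling).** A labeling is a map $\varphi:X\to[n]$ on a set $X\subseteq[n]$. Its *classes* are its nonempty fibers. It is *monotone* if $\varphi(u)\le\varphi(v)$ for every edge $(u,v)$ of $F$ inside $X$. The graph $F_\varphi$ has vertex set $X$ and the edges of $F$ that lie within a class.

Algorithm 1 uses parameters $k=n^{o(1)}$, $\Lambda=\Theta(\log n)$ and $h=n^{o(1)}\sqrt{n/w}$, specified in Appendix A. The variable $s$ bounds the class sizes, and $\ell$ is the number of vertices in the subpaths that the analysis follows. In each step, $d$ is the distance in $F_\varphi$ at the start of that step. Deleting a vertex removes it from $X$. All random choices are independent, and uniform unless stated otherwise.

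**Algorithm 1 (One phase).** Start with $X=[n]$, $\varphi\equiv1$, $s=n$ and $\ell=h$. While $s>w$, perform the following *round*.

1. **Star.** Choose $j_0\in[s]$. In each class, let $x$ be the $j_0$-th smallest vertex, if it exists. Record $(u,x)$ whenever $d(u,x)\le33k\ell$, and $(x,v)$ whenever $d(x,v)\le33k\ell$.
2. **Split.** Choose $R\in\{\ell+1,\dots,\ell+32k\ell\}$ and $j_1,\dots,j_k\in[s]$. In each class, the *pivot* $x_a$ is the $j_a$-th smallest vertex. A missing pivot is at infinite distance. Delete every vertex at distance exactly $R$ to or from a pivot. Relabel the others by the lexicographic rank of
$$\Big(\varphi(v),\ \big(\mathbb 1\{d(x_a,v)<R\},\ \mathbb 1\{d(v,x_a)>R\}\big)_{a\in[k]}\Big).$$
3. **Prune.** Choose $t\in\{1,2,4,\dots,8k\}$ and set
$$f=\frac{96s}{kt},\qquad s'=\frac{\Lambda s}{kt},\qquad \ell'=\frac{\ell}{\Lambda t}.$$
Mark each vertex with probability $1/(2f)$. Delete $v$ if $d(v,x)\le\ell$ for some marked $x$.
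4. **Carve.** Choose $i\in\{0,\dots,\lambda-1\}$ and $g\in\{2,\dots,\lambda+2\}$, and set $R'=(2i+1)\ell'$. Make each vertex a *center* with probability $2^{-g}$. Keep $v$ exactly when there is a unique center $x$ with $d(x,v)\le R'$, and this center has $d(x,v)<R'$. Relabel $v$ by the lexicographic rank of $(\varphi(v),x)$. Delete classes larger than $s'$, and set $(s,\ell)\leftarrow(s',\ell')$.

After the last round, record all pairs at distance at most two in $F_\varphi$. We call these pairs a *table*. Finally, add all recorded pairs to $F$.

**Lemma 3 (Shortcuts reduce the diameter).** *Let $w\ge n^{1/3}$. For every $G$, after $J=n^{o(1)}$ phases, $F$ has diameter less than $h$ with probability $1-n^{-\omega(1)}$.*

*Proof sketch.* Consider a path of $\ell$ vertices in one class. If many vertices lie on short routes between its ends, Star has a good chance of shortcutting it. Otherwise Split cuts it into pieces, and a typical piece of $\ell/t$ vertices has only $O(s/(kt))$ nearby descendants. Prune and Carve enclose part of that piece in a class of about this size. Since $t\le8k$, the ratio $\ell^2/s$ is nearly preserved, so the surviving subpaths are long enough for the table to shorten them. Appendix B.2 gives the complete proof.

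**Lemma 4 (Cost of the shortcuts).** *Let $w\ge n^{1/3}$ and fix the random choices. The $J$ phases can be executed by a program of $wn^{o(1)}$ instructions that does not use Root. Another $hn^{o(1)}$ instructions compute the vertices within distance $h$ of $r$ in $F$. The program does not depend on the input, and the requirements of Match always hold.*

*Proof sketch.* All labelings are monotone, so Match follows the input edges inside all classes at once. Recall follows the table edges. Since the final classes have at most $w$ vertices, $O(w)$ searches of depth two produce a table. See Appendix B.3.

### 4.3 Answering the question

**Theorem 1 (Continuous thoughts with recall solve reachability).** *Fix $\delta\in(0,1/3]$. For all sufficiently large $n$, there is a distribution over two-layer transformers, independent of the graph, with these properties.*

1. *The embedding dimension and MLP width are $O(n)$. There are $O(n^{2\delta})$ heads of total dimension $O(n)$, and hence $O(n^2)$ parameters. Precision $O(\log n)$ suffices.*
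2. *The model generates at most $n^{1-2\delta+o(1)}$ thoughts that do not depend on the question, followed by at most $n^{\delta+o(1)}$ further thoughts.*
3. *The answer is always $c^*$ or $\langle A\rangle$. For every graph on at most $n$ vertices, with probability $1-n^{-\omega(1)}$ the answer is $c^*$ for all questions simultaneously.*

*In particular, $\delta=1/3$ gives $n^{1/3+o(1)}$ thoughts in total.*

*Proof.* Let $w$ be the least power of two with $w\ge n^{1-2\delta}$, so $h=n^{\delta+o(1)}$. Draw the random choices and take the program of Lemma 4. Its length is $(w+h)n^{o(1)}=wn^{o(1)}\le\min(n,w^2)$, so Lemma 2 applies and gives property 1. The first part of the program does not use Root, which gives property 2.

The last register contains only vertices reachable from $r$, because shortcuts preserve reachability. On the event of Lemma 3 it contains all of them, for every $r$. This gives property 3. ∎

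### 4.4 Discussions

**Many questions about one graph.** The question-independent thoughts can be generated once and reused after each question. For $q=n^\kappa$ questions with $0\le\kappa<1$, take $\delta=(1-\kappa)/3$. The amortized number of generated thoughts is then $(n/q)^{1/3}n^{o(1)}$ per question.

**Why the key contains both endpoints.** In Zhu et al. (2025), the key of an edge is its source, and a thought computes $S\mapsto S\cup N^+(S)$. With only this access to the graph, no amount of memory or computation improves on $\Omega(D)$.

**Proposition 1.** *For every $D\ge2$, there is a distribution over instances with $2D+1$ vertices and diameter at most $D$ such that any randomized algorithm making $q$ adaptive queries $S\mapsto S\cup N^\pm(S)$ succeeds with probability at most $\frac12+\frac q{D-1}$.*

*Proof.* Take two directed paths of $D$ vertices, with an edge from $r$ to the start of each. Their last vertices are the candidates. Add all backward edges within each path, and delete one of the $2(D-1)$ forward path edges uniformly at random.

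On each path, a forward query depends only on the forward edge leaving the last vertex of $S$. A backward query depends only on the forward edge entering the first vertex of $S$. Fix the algorithm's randomness and run it with no edge deleted. It tests at most $2q$ forward edges. Unless one of these is deleted, its output is unchanged, and a fixed output is correct with probability at most $1/2$. ∎

**Random weights.** The construction of Zhu et al. is correct on all graphs, whereas ours may abstain on some graphs for a given draw of the weights. By averaging, every input distribution admits one fixed transformer with accuracy $1-n^{-\omega(1)}$.

## 5 Conclusions

Earlier continuous thoughts can serve as a data structure for later ones. With two layers and linear dimension, this gives $n^{1/3+o(1)}$ thoughts for reachability, and $n^{\delta+o(1)}$ thoughts per question after sublinear preparation. We do not prove that these exponents are optimal, and we make no claim about training. It remains open whether one fixed transformer achieves the trade-off on all graphs, and whether a constant number of heads suffices for it.

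## References

- V. Ashvinkumar, A. Bernstein, M. Probst Gutenberg, T. Saranurak (2026). Parallel reachability and shortest paths on non-sparse digraphs: near-linear work and sub-square-root depth. arXiv:2605.03892.
- K. Batcher (1968). Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*.
- V. Beneš (1965). *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press.
- J. Fineman (2018). Nearly work-efficient parallel algorithm for digraph reachability. *STOC*.
- A. Giannou et al. (2023). Looped transformers as programmable computers. *ICML*.
- H. A. Gozeten et al. (2025). Continuous chain of thought enables parallel exploration and reasoning. arXiv:2505.23648.
- D. M. Hai, P. T. Kha (2026). Structural limits of parallel search in continuous chain-of-thought. arXiv:2612.26327.
- S. Hao et al. (2024). Training large language models to reason in a continuous latent space. arXiv:2412.06769.
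- G. Hoppenworth, G. Z. Li, S. Mahabadi, J. Tarnawski (2026). Semi-streaming reachability and shortest paths in $n^{1/3+o(1)}$ passes. arXiv:2611.05061.
- A. Jambulapati, Y. P. Liu, A. Sidford (2019). Parallel reachability in almost linear work and square root depth. *FOCS*.
- R. Ladner, M. Fischer (1980). Parallel prefix computation. *J. ACM* 27.
- Y. Li, A. Svete, A. Sabharwal, W. Merrill (2026). Efficiently representing algorithms with chain-of-thought transformers. arXiv:2606.19697.
- K. Lin et al. (2025). Sleep-time compute: beyond inference scaling at test-time. arXiv:2504.13171.
- K. Mahler (1953). On the approximation of $\pi$. *Indag. Math.* 15.
- W. Merrill, A. Sabharwal (2025). A little depth goes a long way: the expressive power of log-depth transformers. arXiv:2503.03961.
- C. Sanford et al. (2024). Understanding transformer reasoning capabilities via graph algorithms. arXiv:2405.18512.
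- A. Suleymanzade et al. (2026). MUX: continuous reasoning via multiplexed tokens. arXiv:2607.18264.
- H. Zhu, S. Hao, Z. Hu, J. Jiao, S. Russell, Y. Tian (2025). Reasoning by superposition: a theoretical perspective on chain of continuous thought. arXiv:2505.12514.
- H. Zhu et al. (2026). Emergence of superposition: unveiling the training dynamics of chain of continuous thought. arXiv:2509.23365.

## A Notation Details

| Symbol | Value | Role |
|---|---|---|
| $\lambda$ | $\log_2 n$ | bits in a vertex name |
| $k$ | $2^{\lceil\sqrt{\lambda\log_2\lambda}\rceil}$ | pivots per class |
| $\Lambda$ | least power of two $\ge384\lambda$ | slack per round |
| $I$ | $\lceil\lambda/\log_2(k/\Lambda)\rceil$ | bound on rounds per phase |
| $h$ | least power of two with $h^2\ge128k^2(8\Lambda^3)^I n/w$ | target diameter |
| $\gamma$ | $\Lambda^{-4I}/(32k)$ | progress per phase |
| $J$ | $4k/\gamma$ | number of phases |

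Since $I=O(\sqrt{\lambda/\log\lambda})$, each of $k$, $\Lambda^I$, $1/\gamma$ and $J$ is $2^{O(\sqrt{\lambda\log\lambda})}=n^{o(1)}$.

## B Missing Proofs

### B.1 Proof of Lemma 2

**Encoding.** We divide the coordinates into $O(1)$ fields of size $O(n)$. A token is a one-hot vector in the field $\mathsf{tok}$. Each head writes to its own reserved coordinates.

Each MLP outputs a bit vector $\mathbf y$ and, in a separate field, its complement $\mathbf 1-\mathbf y$. The output therefore has a fixed norm. Layer normalization multiplies it by a known constant, which the following linear maps undo.

In thought $\tau$, the vector $\mathbf y$ has fields $\mathsf{reg}=Z_\tau$ and $\mathsf{clk}=\mathbf e_\tau\in\{0,1\}^C$, and is otherwise zero. Any vector determined by instruction $\tau+1$ is thus a linear function of $\mathsf{clk}$. The constant $1$ is also available to every linear map: it is the sum of $\mathsf{tok}$ for an input token, and a bit plus its complement for an MLP output.

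**First layer attention.** Two heads attend to offsets $o=1,2$, as in Zhu et al. (2025). Since $\mathbf p_{j+o}$ is a fixed rotation of $\mathbf p_j$, position $i$ can give position $j$ the score $\eta\langle\mathbf p_i,\mathbf p_{j+o}\rangle$. For $i>o$ this is maximized at $j=i-o$. The frequency $1/M$ alone gives a gap of at least
$$\eta\min_{a\in[T]}\big(1-\cos(a/M)\big).$$
Mahler (1953) proved that $|\pi-p/q|>q^{-42}$ for integers $p,q\ge2$, so this minimum is at least $T^{-O(1)}$. A polynomially large $\eta$ therefore puts weight at least $3/4$ on position $i-o$. Both heads copy $\mathsf{tok}$, and the head with $o=1$ also copies $\mathsf{reg}$.

Two more heads fetch the operands. If instruction $\tau+1$ has operand $Z_a$, the query at thought $\tau$ is $\mu(\mathbf e_a-\mathbf 1)$. The key is $\mathsf{clk}$ and the value is $\mathsf{reg}$. Only thought $a$ and the prompt positions have score $0$, and the prompt positions have value $0$. Lemma 1 returns $Z_a$.

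**First layer MLP.** It thresholds the head outputs and keeps $\mathsf{tok}$, $\mathsf{reg}$, $\mathsf{clk}$, the operands $A,B$, and the previous position's register. Using AND gates, it also produces three fields that vanish except as follows:

- $\mathsf{edge}=(\mathbf e_u,\mathbf e_v)$ at the $\langle e\rangle$ token of edge $(u,v)$;
- $\mathsf{cand}=\mathbf e_{c_1}+\mathbf e_{c_2}$ at $\langle R\rangle$;
- $\mathsf{root}=\mathbf e_r$ at the position after $\langle R\rangle$.

At positions 1 and 2, an offset head may have no target. These fields still vanish there, because neither $\langle e\rangle$ nor $\langle R\rangle$ has yet appeared.

**Second layer attention.** One head has query $0$ and value $(\mathsf{cand},\mathsf{root})$. By Lemma 1, it supplies the question to the root position and every later position.

The Match head has key and value $\mathsf{edge}$, and query $\mu(\tilde\alpha,-\tilde\beta)\in\mathbb R^{2n}$. If $u$ is the $a$-th vertex of its own group, set
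$$\tilde\alpha(u)=(a\text{-th number in }A)-2n\,\mathbb 1\{u\notin U\},$$
$$\tilde\beta(u)=(a\text{-th number in }B)+2n\,\mathbb 1\{u\notin U'\}.$$
These are linear in $(A,B,\mathsf{clk})$. All stored numbers lie in $[0,2n-1]$, so edges outside $U\times U'$ have score at most $-\mu$. Edges inside have score $\mu(\alpha(u)-\beta(v))$, which is $0$ or at most $-\mu$. All other positions have score and value $0$. Lemma 1 gives the result of Match.

There is one Recall head for each block $b$. At thought $\sigma$, its key is $(\mathbf e_{\sigma\bmod 2w},\mathbf e_{\lfloor\sigma/2w\rfloor})$, which is linear in $\mathsf{clk}$. Its value is block $b$ of $\mathsf{reg}$. Its query is $\mu(A^{(b)}-\mathbf 1,\ \mathbf e_j-\mathbf 1)$, where $A^{(b)}$ is block $b$ of $A$. A thought has score $0$ exactly when Recall selects it, and score at most $-\mu$ otherwise. Prompt positions have score and value $0$, so Lemma 1 applies.

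Since $C\le w^2$, each Recall head has dimension $O(w)$. Their total dimension is $O(n)$.

**Second layer MLP.** At thought $\tau$, it thresholds the head outputs and computes the results of the other instruction types. It selects the result specified by $\mathsf{clk}$, shifts $\mathsf{clk}$ by one place, and clears the other fields. At the root position it outputs the encoding of $(0,1)$.

At $\langle A\rangle$, it intersects the candidates with the first $n$ bits of the previous register. It writes this set to $\mathsf{tok}$, or writes $\langle A\rangle$ if the set is empty. The readout is the field $\mathsf{tok}$. All these operations take $O(n)$ threshold gates in constant depth.

**Precision.** All weights are polynomially bounded, and every threshold that affects a thought or the answer has inverse-polynomial margin. Each MLP restores exact bits, so errors do not accumulate across thoughts. Hence $O(\log n)$ bits suffice. ∎

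### B.2 Proof of Lemma 3

**Lemma 5 (Invariants).** *A phase has at most $I$ rounds. Throughout it, $\varphi$ is monotone, all classes have at most $s$ vertices, and $s\ge1$ and $\ell\ge4$ are powers of two.*

*Proof.* Deleting vertices preserves monotonicity. Lexicographic relabeling preserves the order between different old classes. It remains to consider an edge $(u,v)$ between surviving vertices of one old class.

In Split, $d(x_a,u)<R$ implies $d(x_a,v)\le R$, and hence $d(x_a,v)<R$ because $v$ survived. Similarly, $d(v,x_a)<R$ implies $d(u,x_a)<R$. So every new label bit is nondecreasing along the edge. In Carve, the center $x$ of $u$ has $d(x,v)\le R'$, so it is also the center of $v$.

Carve enforces the size bound. Each round divides $s$ by at least $k/\Lambda$, so there are at most $I$ rounds. A round starts with $s>w$ and has $t\le8k$, so $f\ge1$ and
$$s'\ge\frac{w}{8k^2}\ge1,\qquad \frac{\ell'^2}{s'}=\frac{k}{t\Lambda^3}\cdot\frac{\ell^2}{s}\ge\frac1{8\Lambda^3}\cdot\frac{\ell^2}{s}.$$
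Thus $\ell^2\ge(h^2/n)(8\Lambda^3)^{-I}\,w/(8k^2)\ge16$ at all times. All factors in the updates are powers of two. ∎

For the next two lemmas, fix the state at the start of a round. Let $Q=(v_1,\dots,v_\ell)$ be a path of $F$ inside a class $K$. Call $x\in K$ a *bridge* if $d(v_1,x)\le33k\ell$ and $d(x,v_\ell)\le33k\ell$. Call $u$ a *follower* if, after Split, some vertex of $Q$ reaches it within $\ell$ steps in $F_\varphi$.

**Lemma 6 (Split leaves few followers).** *Suppose there are fewer than $s/(8k)$ bridges. With probability at least $1/4$, Split deletes no vertex of $Q$, cuts $Q$ into at most $2k$ subpaths lying in distinct classes, and leaves at most $12s/k$ followers.*

*Proof.* Distances in this proof are those before Split. Call $x\in K$ *bad* if it is a bridge, or if $d(x,v_i)=R$ or $d(v_i,x)=R$ for some $i$. Otherwise call it *good*.

For a fixed $x$, one of these $2\ell$ equalities holds with probability at most $2\ell/(32k\ell)=1/(16k)$. By Markov's inequality, with probability at least $1/2$ there are at most $s/(4k)$ bad vertices in total. Fix such an $R$.

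For good $x$, the set $\{i:d(x,v_i)<R\}$ is a suffix of $[\ell]$. Indeed, this distance increases by at most one per edge of $Q$ and never equals $R$. Likewise, $\{i:d(v_i,x)<R\}$ is a prefix, whose length we call $p(x)$. The prefix and suffix cannot both be nonempty, since $x$ is not a bridge.

With probability at least $3/4$, no pivot of $K$ is bad. Then $Q$ survives, and each pivot cuts it at most once. The resulting pieces number at most $k+1\le2k$. They lie in distinct classes because the label bits are monotone along $Q$.

We now count followers. Let $W$ be the set of good $x$ with $p(x)\ge1$. A good follower $u$ belongs to $W$. Since $\ell<R$, it shares its new class with some $v_i$ such that $i\le p(u)$. For $x,u\in W$, say that $x$ *blocks* $u$ if

- (a) $p(u)\le p(x)$ and $d(u,x)\ge R$, or
- (b) $d(x,u)<R$.

A vertex $u$ blocked by a pivot $x$ is not a follower. In case (a), every $v_i$ with $i\le p(u)$ has $d(v_i,x)<R$, so $u$ is deleted or separated from all these vertices. In case (b), the suffix of $x$ is empty, so $d(x,v_i)>R$ for all $i$, and the same conclusion holds.

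Every vertex of $W$ blocks itself. Of any two vertices of $W$, at least one blocks the other. To see this, suppose $p(u)\le p(x)$. If $d(u,x)\ge R$, then $x$ blocks $u$ by (a). Otherwise $u$ blocks $x$ by (b).

Order $W$ by increasing number of blockers. There are at least $a(a+1)/2$ blocking relations among the first $a$ vertices, so the $a$-th vertex has at least $a/2$ blockers. It is blocked by no pivot with probability at most $(1-a/(2s))^k$. Hence
$$\mathbb E[\#\text{followers}]\le\frac s{4k}+\sum_{a\ge1}e^{-ak/(2s)}\le\frac{3s}{k}.$$
The count exceeds $12s/k$ with probability at most $1/4$. All the conclusions therefore hold with probability at least $\frac12(1-\frac14-\frac14)=\frac14$. ∎

**Lemma 7 (One round).** *At least one of the following holds.*

1. *With probability at least $1/(8k)$, Star joins $v_1$ to $v_\ell$ by at most two shortcuts.*
2. *After the round there is a family of vertex-disjoint subpaths of $Q$, each with $\ell'$ vertices and each inside one class, whose expected total number of vertices is at least $\ell/\Lambda^4$.*

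*Proof.* If there are at least $s/(8k)$ bridges, the first statement holds. Otherwise condition on an outcome of Split as in Lemma 6. Each follower belongs to the class of exactly one piece.

*Useful pieces.* Call a piece with $a$ vertices *useful* if $a\ge\ell/(8k)$ and it has at most $48sa/(k\ell)$ followers. Pieces that violate the first condition contain at most $\ell/4$ vertices in total. So do pieces that violate the second. Useful pieces therefore contain at least $\ell/2$ vertices.

Fix a useful piece $(y_0,\dots,y_{a-1})$. One of the at most $\lambda$ values of $t$ satisfies $\ell/t\le a<2\ell/t$. Suppose this value is chosen. The piece then has at most $f$ followers, and $\Lambda\ell'\le a<2\Lambda\ell'$.

*Prune.* With probability at least $1/2$, none of these followers is marked, and the piece survives. A vertex that reaches more than $4f\lambda$ vertices within $\ell$ steps survives with probability at most $e^{-2\lambda}\le n^{-2}$. So, with probability at least $1/4$, the piece survives and every survivor reaches at most $4f\lambda\le s'$ vertices within $\ell$ steps. Condition on such an outcome.

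*Carve.* In the pruned graph, define
$$Y_i=\{x:\ d(x,y_{i\ell'})\le2i\ell'\},\qquad 0\le i\le\lambda .$$
These sets increase, with $|Y_0|=1$ and $|Y_\lambda|\le2^\lambda$. Hence $|Y_{i+1}|\le2|Y_i|$ for some $i<\lambda$. With probability at least $1/(2\lambda^2)$, Carve chooses this $i$ and the $g$ with $4|Y_i|\le2^g<8|Y_i|$. Given these choices, the probability that $Y_{i+1}$ contains exactly one center $x$, and that $x\in Y_i$, is
$$|Y_i|\,2^{-g}(1-2^{-g})^{|Y_{i+1}|-1}\ge\tfrac18\cdot\tfrac12 .$$

Suppose this happens, and let $v$ lie on $Q'=(y_{i\ell'},\dots,y_{(i+1)\ell'-1})$. Then $d(x,v)\le2i\ell'+\ell'-1<R'$. Any center within distance $R'$ of $v$ reaches $y_{(i+1)\ell'}$ within $(2i+2)\ell'$ steps, so it lies in $Y_{i+1}$ and equals $x$. Thus $Q'$ lies in the class with center $x$. Since $R'\le\ell$ and $x$ survived Prune, this class has at most $s'$ vertices and is kept.

Each useful piece therefore contributes $\ell'>a/(2\Lambda)$ vertices with probability at least
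$$\frac1\lambda\cdot\frac14\cdot\frac1{2\lambda^2}\cdot\frac1{16}=\frac1{128\lambda^3}.$$
Including the probability from Lemma 6, the expected total is at least
$$\frac14\cdot\frac\ell2\cdot\frac1{2\Lambda}\cdot\frac1{128\lambda^3}\ge\frac{\ell}{\Lambda^4}.\qquad∎$$

*Proof of Lemma 3.* Define the *gain* of a path as its number of edges minus the distance between its ends after the current phase. Gains are nonnegative. The gain of a path is at least the sum of the gains of any vertex-disjoint subpaths.

Condition on any state reached after $j$ rounds. We claim that a path of $\ell$ vertices inside a class has expected gain at least
$$\ell\,\Lambda^{-4(I-j)}/(32k).$$
We use backward induction on $j$. If $s\le w$, as is always the case for $j=I$, the table gives gain at least $\ell/2-1\ge\ell/4$. Otherwise apply Lemma 7. In its first case, the gain is at least $\ell-3\ge\ell/4$ with probability at least $1/(8k)$. In its second case, apply the induction hypothesis to the subpaths and add their gains. This proves the claim.

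For $j=0$, every path of $h$ vertices has expected gain at least $\gamma h$. A shortest path with $L\ge h$ edges contains at least $L/(2h)$ disjoint subpaths of $h$ vertices. One phase therefore reduces the expected distance between its ends to at most $(1-\gamma/2)L$.

Fix a reachable pair. Let $\Delta$ be its distance in $F$ if this is at least $h$, and $0$ otherwise. Distances never increase, so each phase multiplies $\mathbb E\Delta$ by at most $1-\gamma/2$. After $J$ phases, $\mathbb E\Delta\le ne^{-2k}$. By Markov's inequality and a union bound, the failure probability is at most $n^3e^{-2k}=n^{-\omega(1)}$. ∎

### B.3 Proof of Lemma 4

**Local operations.** Call a map on $n^{o(1)}$ registers *local* if it has a Boolean circuit of fan-in two, size $n^{1+o(1)}$ and depth $n^{o(1)}$. We use three classical facts.

- $L$ records can be sorted by $O(L\log^2L)$ comparators in depth $O(\log^2L)$ (Batcher, 1968).
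- All prefixes of an associative product of $L$ terms can be computed with $O(L)$ operations in depth $O(\log L)$ (Ladner and Fischer, 1980).
- Every permutation of $2^\nu$ positions is a product of $2\nu-1$ stages, each of which swaps some of the pairs that differ in one fixed address bit (Beneš, 1965).

Consider lists of $n^{1+o(1)}$ records of $n^{o(1)}$ bits each. By the first two facts, it is local to sort such a list, to rank its keys, and to count or rank records with equal keys. It is also local to give each record the OR of the contents of all records with its key, which implements lookups.

**Lemma 8.** *A local map can be computed with $n^{o(1)}$ instructions.*

*Proof.* Shuffles and one Exchange flip any given address bit in $O(\lambda)$ instructions. Selecting between the original and the flipped register with a constant mask performs one Beneš stage. Any fixed permutation of a register therefore takes $O(\lambda^2)$ instructions.

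Rewrite the circuit with NAND and copy gates so that it is layered and has fan-out at most two. It has $n^{o(1)}$ layers, and each fits in $n^{o(1)}$ registers. The wiring to the left inputs of a layer is a union of two partial injections, as is the wiring to its right inputs. Each injection splits into one partial permutation per pair of registers. Extend these to permutations, apply them, mask the results and take their OR. Then apply Nand, and use a mask to select the copy gates. ∎

**Storing shortcuts.** Each Star step records at most $2n$ pairs, so all Star shortcuts fit in a list of $n^{1+o(1)}$ records.

A table comes from a labeling whose classes have at most $w$ vertices. Sort its vertices by label, with ranks starting at $0$. Assign a class to block $b$ if its first rank lies in $[bw,(b+1)w)$, and put its vertex of rank $a$ in slot $(b,a-bw)$. Since $a-bw<2w$, this *layout* is well defined and injective, and each class lies in one block. Computing the layout is local.

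The table is stored as its layout and $2w$ registers called *rows*. Slot $(b,j)$ of row $i$ indicates a shortcut from the vertex in slot $(b,i)$ to the vertex in slot $(b,j)$. We also store the rows of the reversed table.

**Lemma 9 (Expansion inside classes).** *Suppose $F$ contains at most $J$ tables and $\varphi$ is monotone. After a set-up of $wn^{o(1)}$ instructions, each expansion $S\mapsto S\cup N^\pm(S)$ in $F_\varphi$ takes $n^{o(1)}$ instructions.*

*Proof.* We treat the three kinds of edges separately and take the union of the results.

*Input edges.* For a forward expansion of $S\subseteq X$, set
$$\alpha(u)=\begin{cases}\varphi(u)&u\in S,\\0&\text{otherwise,}\end{cases}\qquad \beta(v)=\begin{cases}\varphi(v)&v\in X,\\n+1&\text{otherwise.}\end{cases}$$
By monotonicity, $\alpha(u)\le\beta(v)$ on every input edge. Equality holds exactly when $u\in S$ and $v$ is in the class of $u$. Apply Match to all $O(\lambda^2)$ pairs of groups and collect the targets. For a backward expansion, interchange $S$ and $X$ in these definitions and collect the sources.

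*Star edges.* Look up the labels of both ends of each listed pair, and their membership in $S$. Collect the appropriate ends of the pairs that lie within a class. This is local.

*Table edges.* During set-up, make a masked copy of every table and reversed table. In row $i$, clear slot $(b,j)$ unless the vertices in slots $(b,i)$ and $(b,j)$ share a class of $\varphi$. This is one local operation per row.

Recall needs the $2w$ rows in consecutive registers starting at a multiple of $2w$. To arrange this, compute their complements first, pad with Const instructions, and then apply Nand to each complement with itself. The set-up takes $wn^{o(1)}$ instructions in total.

To expand $S$ through a table, move $S$ into its layout, apply Recall to the masked copy, and move the result back. Both moves are local. ∎

*Proof of Lemma 4.* Draw all random choices in advance, including marks and centers for all $n$ vertices. The values of $s$, $\ell$, $R$ and $R'$, and the number of rounds, do not depend on the graph. The following is therefore a fixed sequence of instructions.

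Selecting pivots, relabeling, and deleting large classes are local. Star and Split use $O(k)$ searches of depth $O(kh)$. Each starts from at most one vertex per class, so it gives the required distances for all classes at once. Prune uses one backward search from the marked vertices.

For Carve, take each of the $\lambda$ bits of a vertex name and each value $0,1$. Search to depth $R'$ from the centers whose name has that value in that bit. A vertex has exactly one center within distance $R'$ if and only if, for every bit, exactly one of the two searches reaches it. In that case the searches spell out the center's name. One more search, to depth $R'-1$ from all centers, tests the strict inequality.

A round thus uses $O(1)$ labelings and $hn^{o(1)}$ expansions.

To build the table, let $S_i$ be the set of vertices in slots $(b,i)$, over all $b$. It has at most one vertex per class. Expand $S_i$ twice in $F_\varphi$. Every vertex reached in block $b$ was reached from slot $(b,i)$, because each class lies in one block. The result, moved into the layout, is therefore row $i$. Backward expansions give the reversed table.

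By Lemmas 5, 8 and 9, all $J$ phases take $JI(w+h)n^{o(1)}$ instructions. Since $w\ge n^{1/3}$, we have $h\le wn^{o(1)}$, so this total is $wn^{o(1)}$. We finish this part with the set-up for $\varphi\equiv1$ on $[n]$. Root and $h$ forward expansions then compute the required set in $hn^{o(1)}$ instructions. ∎
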